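# Trainable Rewriting: Characterizing Lookahead Editing by Separation Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion language models gain expressivity when they may rewrite tokens: a constant number of rewritable tokens reaches $\mathsf{NC}^1$, and polynomially many reach $\mathsf{PSPACE}$. Methods such as Lookahead Editing pursue this power by training an editor, with a token-wise loss, to improve a draft that is held fixed. We determine how much of it such training can guarantee. Call a task *trainable* if, under every distribution of prompts and drafts, some constant-depth editor lowers the loss unless the drafts are already almost always correct. We prove that a task is trainable **if and only if it has a constant-depth separation oracle**, in the sense of convex optimization. Consequently, trainable editing computes exactly $\mathsf{TC}^0$ on $O(\log n)$ answer tokens and exactly $\mathsf{P/poly}$ on polynomially many, even with polynomial latent memory. For every data distribution and architecture, $\widetilde O(W)$ rounds of editor calls produce $W$-token drafts that no editor noticeably improves, and this is tight up to logarithms. Within this limit, editing has a provable advantage. SGD with detached drafts learns a Viterbi task on which no constant-depth masked decoder, in any order, beats guessing its first token, unless $\mathsf{TC}^0=\mathsf{NC}^1$.

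## 1 Introduction

A masked diffusion model writes each token once. Several recent works measure what is gained by lifting this restriction. Rewriting lets a model reuse space [1, 2] and reduces the number of rounds needed to sample certain distributions [2, 3]. Zhou et al. [4] prove that block-masked diffusion with $O(\log n)$ chain-of-thought (CoT) steps stays in $\mathsf{TC}^0$, while polynomially many revisions of a constant workspace reach $\mathsf{NC}^1$. All of these constructions choose the weights by hand.

Zhou et al. ask whether this expressivity can be had together with the easy optimization of masked models. Their method, Lookahead Editing (LED), trains an editor by cross-entropy on fixed proposals and iterates it at inference. Self-conditioning [5] and recursive models with detached states [6] are trained in the same manner. The evidence for LED is empirical, and the optimization theorem in [4] is a local analysis of SGD that does not say which functions can be learned. Known limits for accurate diffusion models [7] do not apply either, since a useful editor may be far from Bayes-optimal.

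We answer the question for the case in which "easy to optimize" means that training cannot stall at wrong answers. A token-wise loss is linear in the one-hot encoding of the answer. Hence an edit that lowers the loss specifies a half-space containing the answer. We show that trainability is equivalent to having a shallow circuit for such half-spaces (Theorem 3.3). Cutting-plane methods then bound the serial depth in terms of the answer length, and the gains from reusing space disappear (Theorems 3.1, 3.4 and 3.5).

The characterization also identifies what editing does add. A masked decoder needs an order in which each answer token is easy given the earlier ones. An editor needs only a direction that points toward the answer. We prove that SGD finds such directions (Theorem 4.1), and we exhibit a task that it learns although no usable order exists (Theorem 5.1). We also show that passing logits between steps is strictly stronger than editing tokens under the Hamming loss.

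Several of our tools come from other areas. The minimax step is the one that relates weak learning to margins [8]. The closest characterization we know is that of Globus-Harris et al. [9]: for scalar labels and a fixed distribution, multicalibration implies Bayes optimality exactly under a weak learning condition. The proof of Theorem 3.1 is an offline form of the reduction of Farina and Perdomo [10], which combines best responses with expected variational inequalities [11, 12], here with the sequential calls counted. Section 4 adapts on-policy imitation learning [13]. Our contribution is the complexity-theoretic characterization of editing, the resulting depth bounds, and the separations.

## 2 Preliminary

### 2.1 Editing with Token-wise Losses

Let $\mathcal V$ be a vocabulary of constant size $V\ge2$. Prompts lie in $X\subseteq\{0,1\}^n$ and answers in $\mathcal V^W$, where $W\le\operatorname{poly}(n)$. A *task* is a family of maps $f:X\to\mathcal V^W$ indexed by $n$.

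Put $d=WV$, and let $P\subset\mathbb R^d$ be the product of $W$ probability simplices. Write $e(y)\in P$ for the one-hot encoding of $y$, and define
$$\operatorname{err}(p,y)=W-\langle p,e(y)\rangle .$$
This is the expected number of wrong tokens under $p$. If it is below $1/2$, the position-wise argmax of $p$ is $y$.

A *format* consists of a finite set $A$ of local predictions, a loss table $L:A\to[0,B]^V$ with $B\ge1$, a readout $r:A\to\mathcal V$, and a number $H$ of latent bits. A *draft* is an element of $Z=A^W\times\{0,1\}^H$. We apply $L$ and $r$ position by position, ignoring the latent bits, and define the loss
$$\ell(z,y)=\langle L(z),e(y)\rangle .$$
*Token drafts* have $A=\mathcal V$ and the Hamming loss. *Logit drafts* have a finite grid of logit vectors as $A$, the cross-entropy loss, and the argmax readout.

An *editor* is a map $g:X\times Z\to Z$. Its gain is
$$\Delta_g(x,z,y)=\ell(z,y)-\ell(g(x,z),y).$$
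A distribution of $(x,z,y)$ is **$\tau$-stalled** for a class $\mathcal G$ of editors if $\mathbb E\,\Delta_g\le\tau$ for every $g\in\mathcal G$. At such a distribution, even exact minimization of the editing objective improves on the existing drafts by at most $\tau$.

In LED, $x$ consists of the prompt and the masked branch, $y$ is the clean block, and $z$ is the output of the proposal model. Editors that read only $r(z)$ are a special case.

### 2.2 Circuit Complexity

All circuit classes are non-uniform. We model a forward pass by a $\mathsf{TC}^0$ circuit, which covers constant-depth transformers of logarithmic precision [14]. Such circuits can add and compare polynomially many numbers, and can evaluate any table on $O(\log n)$ bits.

A format is *polynomial* if $|A|,B,H\le\operatorname{poly}(n)$. A *$\mathsf{TC}^0$ class* is a class of editors with a common constant depth and a common polynomial size bound.

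$\mathsf{CoT}[T]$ denotes the languages decided by $T$ sequential $\mathsf{TC}^0$ steps, each of which reads the prompt and the earlier tokens and appends one token. The last token is the decision.

A *masked decoder* starts from $W$ masks and runs for polynomially many steps. At each step, a $\mathsf{TC}^0$ circuit reads the prompt, the current sequence, the step index and random bits. It then fills any set of masked positions, possibly none. Filled positions never change.

## 3 The Limit of Trainable Rewriting

### 3.1 Editing Can Stall at Linear Depth.

We begin with a bound that assumes nothing about the architecture or the data. A *controller* is a randomized procedure that does not see $x$. In each round it submits at most $q$ pairs $(g,z)\in\mathcal G\times Z$ and receives the drafts $g(x,z)$. After $N$ rounds it outputs a draft.

**Theorem 3.1.** *Fix any format, class $\mathcal G$, distribution of $(x,y)$, and $\tau\in(0,1)$. There is a controller with*
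$$N=O\big(d\log(dB/\tau)\big),\qquad q=O\big((WB/\tau)^2\log(d|X||Z|)\big)$$
*whose output $z$ makes $(x,z,y)$ $\tau$-stalled for $\mathcal G$.*

Thus any guarantee that follows from the editing loss having converged is already met with $\widetilde O(W)$ rounds of calls. The number of rounds does not depend on the latent size $H$. If gradients flow through $k$ consecutive edits, we take $\mathcal G$ to be the $k$-fold compositions and obtain $\widetilde O(kW)$ sequential passes.

The following theorem shows that the dependence on $W$ is optimal up to logarithms.

**Theorem 3.2.** *With token drafts, there are a data distribution and a class $\mathcal G$ for which every controller with $1/2$-stalled output has $N+1\ge W/(2\log_2q+6)$.*

### 3.2 Trainable Editing Is Convex Search.

The *error* of a distribution of $(x,z)$ is $\Pr[r(z)\ne f(x)]$. We compare three properties of a task $f$.

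- $f$ is **trainable** if, for every inverse polynomial $\varepsilon$, there are a polynomial format, a $\mathsf{TC}^0$ class and an inverse polynomial $\tau$ such that every $\tau$-stalled distribution of $(x,z,f(x))$ has error at most $\varepsilon$.

- $f$ has a **separation oracle** if, for every inverse polynomial $\varepsilon$, there are an inverse polynomial $\gamma$ and a $\mathsf{TC}^0$ map $S:X\times P\to[-1,1]^d$ such that
$$\langle S(x,p),\,e(f(x))-p\rangle\ \ge\ \gamma\big(\operatorname{err}(p,f(x))-\varepsilon\big)\qquad\text{for all }x,p. \tag{1}$$
The circuit reads and writes $O(\log n)$ bits per coordinate.

- $f$ is **learnable from scratch** if stagewise training succeeds from a blank draft, in the following sense. Prompts carry a hint $c\in Z$ that does not affect the answer, such as an earlier attempt. Editors have the form $g(x,c,z)$, and the class includes the editor that outputs $c$. A *$\tau$-greedy run* starts from a fixed $z_0$ and sets $z_k=g_k(x,c,z_{k-1})$, where $g_k$ minimizes the expected loss over the class up to $\tau$. For every inverse polynomial $\varepsilon$, we require a polynomial format, a $\mathsf{TC}^0$ class and polynomials $K,1/\tau$ such that, under every distribution of $(x,c)$, every $\tau$-greedy run has average error at most $\varepsilon$ over $z_1,\dots,z_K$.

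Inequality (1) says that at every inaccurate $p$, the oracle gives a hyperplane through $p$ with the answer strictly on one side. It refers to no loss, format or training procedure. Our main theorem shows that it nevertheless decides trainability.

**Theorem 3.3.** *The following are equivalent.*

*(a) $f$ is trainable.*

*(b) $f$ has a separation oracle.*

*(c) For every inverse polynomial $\varepsilon$, there are a polynomial logit format with $H=0$, an inverse polynomial $\tau$, and a single $\mathsf{TC}^0$ editor $g$ such that*
$$\Delta_g(x,z,f(x))\ge\tau\big(\mathbf 1[r(z)\neq f(x)]-\varepsilon\big)\qquad\text{for all }x,z.$$

*(d) $f$ is learnable from scratch.*

By (c), cross-entropy on logits is universal. No other token-wise loss, and no latent memory, makes more tasks trainable.

### 3.3 Trainable Editing Does Not Reuse Space.

Let $\mathsf{EDIT}[W]$ be the class of languages whose membership bit is the last token of a trainable task on $\{0,1\}^n$ with $W$ answer tokens. The other tokens may be chosen freely to help training. The following theorem identifies this class with write-once CoT, up to a polynomial change of length.

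**Theorem 3.4.** $\mathsf{CoT}[W]\subseteq\mathsf{EDIT}[W]\subseteq\mathsf{CoT}[\operatorname{poly}(W,\log n)]$. *Moreover,*
$$\mathsf{EDIT}[O(\log n)]=\mathsf{TC}^0,\qquad \mathsf{EDIT}[\operatorname{poly}(n)]=\mathsf{P/poly}.$$

The table compares this with unrestricted rewriting. Its last two expressivity entries follow by storing a machine configuration in the tokens.

| Answer length | Expressible by rewriting | Trainable |
|---|---|---|
| $O(1)$ | $\supseteq\mathsf{NC}^1$, with a time embedding [4] | $\mathsf{TC}^0$ |
| $O(\log n)$ | $\supseteq\mathsf{L/poly}$ | $\mathsf{TC}^0$ |
| $\operatorname{poly}(n)$ | $\supseteq\mathsf{PSPACE/poly}$ | $\mathsf{P/poly}$ |

A time embedding does not enlarge the last column, since the latent bits can hold a counter. For short answers, which is the regime of [4], the obstruction needs neither a hint nor a pretrained proposal model.

**Theorem 3.5.** *Let $W=O(\log n)$ and $f\notin\mathsf{TC}^0$. Fix a polynomial format, a $\mathsf{TC}^0$ class $\mathcal G$ and an inverse polynomial $\tau$. For infinitely many $n$, there are a prompt distribution with two equally likely answers and a constant draft $z^*$ such that*
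$$\mathbb E\,\ell(g(x,z),f(x))\ge\mathbb E\,\ell(z^*,f(x))-\tau\qquad\text{for all }g\in\mathcal G,\ z\in Z .$$

If $\mathcal G$ contains the constant editors, a $\tau$-greedy run may therefore output $z^*$ forever, with error at least $1/2$.

## 4 Method: Residual Editing

Theorem 3.3 suggests an editor that adds a learned direction to the current logits. In this section logits are real numbers. Fix features $\Phi(x,p)\in\mathbb R^{d\times m}$ whose rows have Euclidean norm at most $1$, and set
$$g_\theta(x,z)=z+\Phi(x,\operatorname{softmax}z)\,\theta .$$

### 4.1 Training

The editor is trained on its own drafts by cross-entropy against the final answer. No gradient passes through a draft.

> **Algorithm 1.** Set $\theta_1=0$. For $t=1,\dots,T$:
> 1. Draw an example $(x,f(x))$ and a uniform $k\in\{0,\dots,K-1\}$.
> 2. Apply $g_{\theta_t}(x,\cdot)$ to the zero logits $k$ times, obtaining $z$.
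> 3. With $z$ held fixed, let $h_t(\theta)=\ell(g_\theta(x,z),f(x))$.
> 4. Let $\theta_{t+1}$ be the projection of $\theta_t-\alpha\nabla h_t(\theta_t)$ onto the ball $\|\theta\|\le\eta$.

### 4.2 Inference

> **Algorithm 2.** Choose $t$ uniformly from $\{1,\dots,T\}$. Starting from $z_0=0$, compute $z_{k+1}=g_{\theta_t}(x,z_k)$. Commit the position-wise argmax of $\frac1K\sum_{k<K}\operatorname{softmax}z_k$.

The following theorem shows that these algorithms succeed whenever a separation oracle lies in the span of the features. The learner is not given the oracle.

**Theorem 4.1.** *Suppose $S=\Phi\theta^\circ$ satisfies (1) for some $\|\theta^\circ\|\le1$. Set*
$$\eta=\frac{2\gamma\varepsilon}{W},\qquad K=\Big\lceil\frac{W^2\ln V}{2\gamma^2\varepsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{4W^2}{\gamma^2\varepsilon^2}\Big\rceil,\qquad\alpha=\frac{\eta}{2W\sqrt T}.$$
*For every prompt distribution, Algorithm 2 outputs $f(x)$ with probability at least $1-8\varepsilon$, over training, the choice of $t$, and a fresh prompt.*

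## 5 Comparison with Masked Decoding

Theorem 3.4 simulates editing by CoT, but the simulation uses extra positions for which the data supply no targets. We now compare editing and masked decoding on the answer positions themselves. Let $V\ge6$, and let $\Gamma$ be the alternating group on $\mathcal V$.

### 5.1 Logit Drafts

In the *best-run task*, the prompt has $W$ letters $x_i=(\pi_i,c_i)\in\Gamma\times\{0,1\}^{\mathcal V}$. A *run* is a sequence $y$ with $y_{i+1}=\pi_i(y_i)$, and its score is $\sum_ic_i(y_i)$. The answer is the run of highest score, and $X$ consists of the prompts for which it is unique. This is Viterbi decoding in a permutation automaton with an unknown start state.

**Theorem 5.1.** *For the best-run task:*

*(i) The task is trainable. Under every prompt distribution, Algorithms 1 and 2 reach error $\varepsilon$ with $\operatorname{poly}(W/\varepsilon)$ examples and steps. They use $O(1)$ parameters and features that do not depend on the meaning of the letters.*

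*(ii) Unless $\mathsf{TC}^0=\mathsf{NC}^1$, every masked decoder has $\liminf_{W\to\infty}\Pr[\text{output}=f(x)]\le1/V$ on uniform prompts.*

*(iii) Unless $\mathsf{TC}^0=\mathsf{NC}^1$, the task is not trainable with token drafts, even with latent bits.*

The bound in (ii) is attained by guessing $y_1$ and following the run. For $V=2$ and $\Gamma=S_2$, part (i) is unchanged and part (ii) holds unconditionally against $\mathsf{AC}^0$ decoders, which cover constant-precision transformers [14].

### 5.2 Token Drafts

Token drafts still have a trainable advantage over masking.

**Theorem 5.2.** *There is a task that is trainable with token drafts and $H=0$, and on which every masked decoder has $\liminf\Pr[\text{output}=f(x)]\le1-1/V$ on uniform prompts, unless $\mathsf{TC}^0=\mathsf{NC}^1$.*

Call a task *left-to-right* if each answer token is a $\mathsf{TC}^0$ function of the prompt and the earlier tokens. Such tasks are trainable with token drafts (Appendix D). So, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$,
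$$\text{left-to-right}\ \subsetneq\ \text{trainable with tokens}\ \subsetneq\ \text{trainable with logits}\ =\ \text{trainable}.$$

## 6 Conclusion

Editing with a token-wise loss is free of bad stalls exactly on the tasks that have a shallow separation oracle. This excludes the gains that rewriting obtains by reusing space. It includes tasks whose answers cannot be written in any order, and SGD learns some of them from answers alone.

Trainability is a worst-case notion. An untrainable task may still be learned with a favorable curriculum or initialization, or by backpropagation through the whole loop. Our results also do not bound training on corrupted copies of the answer, as in the uniform diffusion ELBO. The polynomials in Theorem 5.1 are large, and we report no experiments.

# Appendix

## A Proof of Theorem 3.1

The first lemma is a known consequence of cutting-plane methods [11, 12]. We include a proof with the number of evaluations that we need.

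**Lemma A.1.** *Let $F:P\to[-B,B]^d$ be arbitrary and let $\xi\in(0,1)$. With at most $N=\lceil3d\ln(2WB/\xi)\rceil$ adaptive evaluations of $F$, one can find points $p_j\in P$ and a probability vector $w$ such that*
$$\sum_jw_j\langle F(p_j),p-p_j\rangle\le\xi\qquad\text{for all }p\in P .$$

*Proof.* Let $P_0=P$. Let $p_j$ be the centroid of $P_{j-1}$, and set
$$P_j=\{p\in P_{j-1}:\langle F(p_j),p-p_j\rangle\ge0\}.$$
If this affine function vanishes on all of $P$, stop and put weight $1$ on $p_j$. Otherwise, by Grünbaum's inequality [15], $P_j$ has between a $1/e$ and a $1-1/e$ fraction of the volume of $P_{j-1}$. Volumes are taken in the affine hull of $P$.

Put $s=\xi/(2WB)$. Then $\operatorname{vol}P_N/\operatorname{vol}P\le(1-1/e)^N<s^d$.

Suppose some $p^*\in P$ has $\langle F(p_j),p^*-p_j\rangle>\xi$ for all $j$. The $\ell_1$-diameter of $P$ is $2W$, so $P_N$ contains $p^*+s(P-p^*)$. This set has relative volume at least $s^d$, a contradiction. Hence $\max_p\min_j\langle F(p_j),p-p_j\rangle\le\xi$, and the minimax theorem gives $w$. ∎

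**Lemma A.2.** *For every distribution $\lambda$ on $\mathcal G$ and $\xi\in(0,1)$, there is a list of $q=O((WB/\xi)^2\log(d|X||Z|))$ editors in $\mathcal G$ whose average gain is within $\xi$ of $\mathbb E_{g\sim\lambda}\Delta_g$ at every $(x,z,y)$.*

*Proof.* Sample the list from $\lambda$. By Hoeffding's inequality and a union bound, with positive probability all $d|X||Z|$ entries of $\mathbb E_\lambda L(g(x,z))$ are estimated within $\xi/W$. ∎

For $p\in\mathbb R^d$, define the *best response* $b(p)\in Z$ as follows. Its $i$-th entry minimizes $\langle L(a),p_i\rangle$ over $a\in A$, and its latent bits are zero. Then
$$\langle L(b(p))-L(z),\,p\rangle\le0\qquad\text{for all }z\in Z. \tag{2}$$

For a list $\mathbf g=(g_1,\dots,g_q)$, define
$$F_x(p)=L(b(p))-\frac1q\sum_{k}L\big(g_k(x,b(p))\big). \tag{3}$$
One round of calls evaluates $F_x$, and $\langle F_x(p),p\rangle\le0$ by (2). Moreover, $\langle F_x(p),e(y)\rangle$ is the average gain of the list at $(x,b(p),y)$.

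Let the controller $C_{\mathbf g}$ apply Lemma A.1 to $F_x$ with $\xi=\tau/2$, and output $b(p_j)$ with probability $w_j$. For every $(x,y)$, the expected average gain of the list on this output is
$$\sum_jw_j\langle F_x(p_j),e(y)\rangle\le\sum_jw_j\langle F_x(p_j),e(y)-p_j\rangle\le\tau/2 .$$

Now consider the finite zero-sum game in which one player picks $\mathbf g\in\mathcal G^q$ and the other picks $g\in\mathcal G$. The payoff is the expected gain of $g$ on the output of $C_{\mathbf g}$. Against any mixed strategy $\lambda$, Lemma A.2 with $\xi=\tau/2$ supplies a list with payoff at most $\tau$. By the minimax theorem, some mixture of the controllers $C_{\mathbf g}$ has payoff at most $\tau$ against every $g$. ∎

## B Proof of Theorem 3.2

Let $x$ be uniform on $\{0,1\}^W\subseteq\mathcal V^W$, and let $y=x$. Let $\mathcal G$ consist of the editor that corrects the first wrong token. Its gain is $\mathbf 1[r(z)\ne y]$, so a $1/2$-stalled output is correct with probability at least $1/2$.

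Fix the controller's randomness, and treat its output as one more query in round $N+1$. We maintain a revealed prefix of $y$ that determines all replies so far, such that the remaining bits are conditionally uniform.

Suppose the prefix has length $j$. Let $M$ be the largest number of consecutive positions, starting at $j+1$, on which some query of the next round agrees with $y$. Then $\Pr[M\ge t]\le q2^{-t}$, so $\mathbb EM\le\log_2q+2$.

Reveal the next $M+1$ bits, or all remaining bits if there are fewer. This determines every reply of the round. The stopping position depends only on the revealed bits, so the rest stay uniform.

After $N+1$ rounds, the expected prefix length is at most $(N+1)(\log_2q+3)$. A correct output forces the length to be $W$. Averaging over the controller's randomness gives $W/2\le(N+1)(\log_2q+3)$. ∎

## C Proof of Theorem 3.3

Write $y=f(x)$ throughout.

**(a) ⇒ (b).** Apply (a) with accuracy $\varepsilon'$, obtaining a format, $\mathcal G$ and $\tau\le1$. Add the identity to $\mathcal G$. Every distribution $\mu$ on $X\times Z$ then satisfies
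$$\max_{g\in\mathcal G}\mathbb E_\mu\Delta_g\ge\tau\big(\Pr\nolimits_\mu[r(z)\ne y]-\varepsilon'\big). \tag{4}$$
Indeed, if the error exceeds $\varepsilon'$ then $\mu$ is not stalled, and otherwise the identity suffices.

Apply the minimax theorem to (4), followed by Lemma A.2 with $\xi=\tau\varepsilon'$. This gives polynomially many editors with
$$\frac1q\sum_k\Delta_{g_k}(x,z,y)\ge\tau\big(\mathbf 1[r(z)\neq y]-2\varepsilon'\big)\qquad\text{for all }x,z. \tag{5}$$

Given $p\in P$, truncate it to $\tilde p$ with $O(\log n)$ bits per coordinate and $\|p-\tilde p\|_1\le\tau\varepsilon'/B$. Let $u=r(b(\tilde p))$, and let $v=F_x(\tilde p)$ as in (3). By (2), $\langle v,p\rangle\le\tau\varepsilon'$. Together with (5), this gives
$$\langle v,e(y)-p\rangle\ge\tau\big(\mathbf 1[u\ne y]-3\varepsilon'\big).$$

Set $v'=v+\frac{\tau}{2W}e(u)$. The quantity $\langle e(u),e(y)-p\rangle$ equals $\operatorname{err}(p,y)$ if $u=y$, and it is always at least $-W$. Since $\operatorname{err}\le W$, in both cases
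$$\langle v',e(y)-p\rangle\ge\frac{\tau}{2W}\operatorname{err}(p,y)-3\tau\varepsilon' .$$

Let $S$ approximate $v'/(B+1)$ within $\tau\varepsilon'/(2W(B+1))$ in each coordinate, and take $\varepsilon'=\varepsilon/(8W)$. Then $S\in[-1,1]^d$, and (1) holds with $\gamma=\tau/(2W(B+1))$. Computing $S$ takes tables on $O(\log n)$ bits, one parallel layer of editors, and addition. Hence $S\in\mathsf{TC}^0$.

**(b) ⇒ (c).** The second derivative of log-sum-exp in a direction $u_i$ is a variance, so it is at most $\|u_i\|_\infty^2$. For real logits $z$ and $p=\operatorname{softmax}z$, it follows that
$$\ell(z+u,y)\le\ell(z,y)-\langle u,e(y)-p\rangle+\tfrac W2\|u\|_\infty^2 . \tag{6}$$

Take $S$ and $\gamma$ for accuracy $\varepsilon_1=\varepsilon/4$, and put $\eta=\gamma\varepsilon_1/W$. Choose integers $M=O(\log n)$ and $1/\kappa=\operatorname{poly}(n)$ with $W(Ve^{-M}+\kappa)\le\eta\gamma\varepsilon_1/2$. Let $A=(\kappa\mathbb Z\cap[-M,0])^V$.

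The editor forms $z+\eta S(x,\operatorname{softmax}z)$. At each position, it subtracts the largest logit, raises entries below $-M$ to $-M$, and rounds down to the grid. These three operations increase the loss of a position by at most $0$, $Ve^{-M}$ and $\kappa$. Everything other than $S$ is a table on $O(\log n)$ bits, so the editor is in $\mathsf{TC}^0$.

By (1) and (6),
$$\Delta_g\ge\eta\gamma\big(\operatorname{err}(p,y)-2\varepsilon_1\big)\ge\tfrac{\eta\gamma}{2}\big(\mathbf 1[r(z)\ne y]-\varepsilon\big).$$

**(c) ⇒ (a).** Apply (c) with accuracy $\varepsilon/2$. A distribution that is $(\tau\varepsilon/2)$-stalled for $\{g\}$ has error at most $\varepsilon$.

**(a) ⇒ (d).** Take (4) with $\varepsilon'=\varepsilon/3$. Let the editors ignore the hint, and add the editor that outputs it. In a $(\tau\varepsilon/3)$-greedy run, stage $k+1$ lowers the expected loss by at least $\tau(\Pr[r(z_k)\ne y]-2\varepsilon/3)$. The total decrease is at most $WB$. So the average error of $z_1,\dots,z_K$ is at most $\varepsilon$ for $K=\lceil3WB/(\tau\varepsilon)\rceil$.

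**(d) ⇒ (a).** Take the format, $\mathcal G$ and $\tau$ from (d). Let $\mathcal G'$ contain, for each $g\in\mathcal G$, the two editors
$$(x,z)\mapsto g(x,z,z_0)\qquad\text{and}\qquad(x,z)\mapsto g(x,z,z).$$
Let $\mu$ be $\tau$-stalled for $\mathcal G'$, and use it as the distribution of $(x,c)$. Consider the run that outputs the hint at every stage. Editors of the first kind show that this choice is $\tau$-optimal at stage $1$, and those of the second kind show it at later stages. Every $z_k$ with $k\ge1$ has the error of $\mu$, which is therefore at most $\varepsilon$. ∎

## D Proof of Theorem 3.4

**First inclusion.** A CoT transcript is a left-to-right task. For such a task, use token drafts. The editor recomputes every token in parallel from the preceding draft tokens, and corrects the first disagreement. This is the first wrong token, so the gain is $\mathbf 1[r(z)\ne f(x)]$ and the task is trainable.

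**Second inclusion.** Take $S$ and $\gamma$ with $\varepsilon=1/8$. With the ellipsoid method in place of centroids, points and weights as in Lemma A.1 can be computed in time polynomial in $d$, $\log(B/\xi)$ and the bit length of the values of $F$ [12, Theorem 4.1].

Apply this to $F=S(x,\cdot)$ with $\xi=\gamma/8$, and evaluate the conclusion at $p=e(f(x))$. By (1), the point $\bar p=\sum_jw_jp_j$ has $\operatorname{err}(\bar p,f(x))\le1/4$. Its argmax is therefore $f(x)$.

This is a computation of time $\operatorname{poly}(W,\log n)$ that accesses $x$ only through $S$. Write out its tableau one bit per CoT step. Each bit is a $\mathsf{TC}^0$ function of $x$ and the earlier bits, which proves the inclusion. Since $\mathsf{CoT}[\operatorname{poly}(n)]=\mathsf{P/poly}$, the last equality of the theorem follows.

**Short answers.** For distinct $u,u'\in\mathcal V^W$, let $p=(e(u)+e(u'))/2$. Say that $u$ *beats* $u'$ if $\langle S(x,p),e(u)-e(u')\rangle>0$. This relation is asymmetric.

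If $u=f(x)$, then $\operatorname{err}(p,u)\ge1/2$, so $u$ beats $u'$ by (1). Thus $f(x)$ is the unique candidate that beats all others. For $W=O(\log n)$ there are polynomially many pairs, so $f\in\mathsf{TC}^0$. Conversely, $\mathsf{TC}^0\subseteq\mathsf{CoT}[1]\subseteq\mathsf{EDIT}[1]$. ∎

## E Proof of Theorem 3.5

Suppose the conclusion fails for all large $n$. Fix distinct $u,u'$ in the range of $f$, and let $z^*=b((e(u)+e(u'))/2)$. For $g\in\mathcal G$ and $z\in Z$, define
$$s_{g,z}(x)=\ell(z^*,u)-\ell(g(x,z),u).$$
By (2), $\ell(z^*,u')-\ell(g(x,z),u')\le-s_{g,z}(x)$.

Take any distribution on pairs $(x,x')\in f^{-1}(u)\times f^{-1}(u')$. Choosing one member of the pair at random gives a prompt distribution with two equally likely answers. By assumption, some $(g,z)$ improves on $z^*$ by more than $\tau$ under it. Hence
$$\mathbb E[s_{g,z}(x)-s_{g,z}(x')]>2\tau .$$

By the minimax theorem, one mixture of the functions $s_{g,z}$ has this gap on every pair. Sampling as in Lemma A.2 gives an average of polynomially many of them with gap at least $\tau$. Thresholding this average distinguishes $f^{-1}(u)$ from $f^{-1}(u')$ in $\mathsf{TC}^0$.

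Run these circuits for all pairs in parallel and output the candidate that wins all its comparisons. This puts $f$ in $\mathsf{TC}^0$, a contradiction. ∎

## F Proof of Theorem 4.1

Each $h_t$ is convex. Its gradient is $\Phi^\top(p'-e(y))$ for some $p'\in P$, so it has norm at most $2W$. The regret bound for projected gradient descent [16] gives, on every sample path,
$$\sum_t\big(h_t(\theta_t)-h_t(\eta\theta^\circ)\big)\le\frac{\eta^2}{2\alpha}+\frac{\alpha T(2W)^2}{2}=2\eta W\sqrt T .$$

Let $z$ and $y$ be the draft and answer at iteration $t$, and let $p=\operatorname{softmax}z$. By (1) and (6),
$$\ell(z,y)-h_t(\eta\theta^\circ)\ge\eta\gamma\big(\operatorname{err}(p,y)-\varepsilon\big)-W\eta^2/2 .$$

Given $\theta_t$, the index $k$ is uniform along a trajectory of $g_{\theta_t}$. The gains along this trajectory telescope, so
$$\mathbb E\big[\ell(z,y)-h_t(\theta_t)\mid\theta_t\big]=\frac1K\,\mathbb E\big[\ell(z_0,y)-\ell(z_K,y)\mid\theta_t\big]\le\frac{W\ln V}{K}.$$

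Let $\mathcal E$ be the average over $t$ of $\mathbb E\operatorname{err}(p,y)$. Combining the three displays,
$$\eta\gamma(\mathcal E-\varepsilon)\le\frac{W\eta^2}{2}+\frac{W\ln V}{K}+\frac{2\eta W}{\sqrt T}\le3\eta\gamma\varepsilon .$$

So $\mathcal E\le4\varepsilon$. Since $\operatorname{err}$ is affine in $p$, $\mathcal E$ is also its expected value at the averaged prediction of Algorithm 2. A wrong output requires $\operatorname{err}\ge1/2$, and Markov's inequality finishes the proof. ∎

## G Proof of Theorem 5.1

### Part (i)

Let $\delta=\varepsilon/(VW^4)$, and define
$$U_i(a)=\mathbf 1_{i>1}\big(p_{i-1}(\pi_{i-1}^{-1}a)-p_i(a)\big)+\mathbf 1_{i<W}\big(p_{i+1}(\pi_ia)-p_i(a)\big)+\delta c_i(a).$$

Index the $V$ runs by $s$, and let $s^*$ be the best run $y$. Let $\hat p_i(s)$ and $\hat c_i(s)$ be the values of $p_i$ and $c_i$ at the token of run $s$. Put $E=\sum_{i<W}\|\hat p_{i+1}-\hat p_i\|_2^2$. Summation by parts gives
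$$\langle U,e(y)-p\rangle=E+\delta\Big(\operatorname{score}(s^*)-\sum_i\langle\hat c_i,\hat p_i\rangle\Big).$$

By Cauchy–Schwarz, $\|\hat p_i-\hat p_1\|_2\le\sqrt{WE}$. Every other run scores at least $1$ less than $s^*$. Therefore
$$\sum_i\langle\hat c_i,\hat p_i\rangle\le\operatorname{score}(s^*)-\big(1-\hat p_1(s^*)\big)+W\sqrt{VWE},$$
$$1-\hat p_1(s^*)\ge\frac{\operatorname{err}(p,y)}W-\sqrt{WE}.$$
Substituting and minimizing over $E\ge0$,
$$\langle U,e(y)-p\rangle\ge\frac\delta W\operatorname{err}(p,y)+E-2\delta W\sqrt{VWE}\ge\frac\delta W\big(\operatorname{err}(p,y)-\varepsilon\big).$$

Now take one feature for each triple $\sigma$ of letters, offset $j\in\{-1,0,1\}$ and pair of tokens $a,a'$. Its value in row $(i,a)$ is
$$3^{-1/2}\,\mathbf 1[(x_{i-1},x_i,x_{i+1})=\sigma]\;p_{i+j}(a'),$$
and it vanishes in the rows of other tokens. Outside $\{1,\dots,W\}$ we use a padding letter and $p=0$. The rows have norm at most $1$, and the number of features is constant.

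Since $\sum_{a'}p_i(a')=1$, we have $U=\Phi\theta$ with $\|\theta\|\le C$ for a constant $C=C(V)$. So $U/C$ satisfies (1) with $\gamma=\delta/(CW)$, and Theorem 4.1 applies after replacing $\varepsilon$ by $\varepsilon/8$.

Finally, $U$ is local and Lipschitz in $p$. Truncating its inputs and outputs to $O(\log n)$ bits gives a $\mathsf{TC}^0$ oracle with accuracy $2\varepsilon$. The task is therefore trainable by Theorem 3.3.

### Part (ii)

We use Barrington's theorem [17] in the following form. Let $\Gamma$ be a non-abelian simple group and $\sigma\in\Gamma\setminus\{1\}$. Every $\mathsf{NC}^1$ language is computed by a polynomial-length word over $\Gamma$, each letter depending on one input bit, whose product is $\sigma$ on members and $1$ otherwise. The randomization at the end of the next proof is due to Kilian [18]; see also [19].

**Lemma G.1.** *Suppose a random prompt consists of independent uniform elements of $\Gamma$ and other independent data. Let $m\ge n^{\Omega(1)}$, and let $\tilde y_1,\dots,\tilde y_W\in\mathcal V\cup\{\bot\}$ be functions of the prompt with two properties.*

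1. *With probability $1-o(1)$, $\tilde y_i=f(x)_i$ for all $i$.*
2. *For each $i$ there are one or two disjoint segments of $m$ permutations such that, once the rest of the prompt is fixed, $\tilde y_i$ depends only on their products and takes each value in $\mathcal V$ with probability at most $\beta$.*

*Then, unless $\mathsf{TC}^0=\mathsf{NC}^1$, every masked decoder has $\liminf\Pr[\text{output}=f(x)]\le\beta$.*

*Proof.* Until its first commitment, the decoder sees only masks. Evaluate all its steps on the fully masked sequence in parallel, and take the leftmost commitment of the first step that makes one. This is a $\mathsf{TC}^0$ function of the prompt and the random bits. Let $E_{i,a}$ be the event that this commitment writes $a$ at position $i$.

Condition on the random bits and on the prompt outside the segments of $i$. Let $\varphi$ be the probability of $E_{i,a}$ given also the products of the segments. Let $\omega$ be the largest value of $\max\varphi-\min\varphi$, over all $i$, $a$ and conditionings. Under each conditioning,
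$$\Pr[E_{i,a},\ \tilde y_i=a]\le\beta\max\varphi\le\beta\big(\Pr[E_{i,a}]+\omega\big).$$
A correct output requires a correct first commitment. Averaging over the conditionings and summing over $(i,a)$ bounds the success probability by $\beta+d\omega+o(1)$.

If the limit inferior exceeds $\beta$, then $\omega=\Omega(1/d)$ for all large $n$. Change one product at a time, and fix the other segment by averaging. We obtain $\sigma_0\ne\sigma_1$ and a $\mathsf{TC}^0$ circuit that distinguishes uniform words of length $m$ with product $\sigma_0$ from those with product $\sigma_1$, with advantage $\omega/2$.

By Barrington's theorem and padding, every $\mathsf{NC}^1$ language reduces to deciding whether a word $w_1\cdots w_m$ has product $\sigma_0$ or $\sigma_1$. For independent uniform $\rho_j\in\Gamma$, the word
$$(w_1\rho_1,\ \rho_1^{-1}w_2\rho_2,\ \dots,\ \rho_{m-1}^{-1}w_m)$$
is uniform among words with the same product. Run the distinguisher on polynomially many independent copies, threshold the count, and fix a random string that works for all inputs. This gives $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. ∎

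For $\Gamma=S_2$ and an $\mathsf{AC}^0$ decoder, the same proof yields an $\mathsf{AC}^0$ circuit with inverse polynomial correlation with parity. No such circuit exists [20].

We now apply the lemma to independent uniform letters, with $m=\lfloor W^{1/3}\rfloor$. Let $\tilde y_i$ be the token at position $i$ of the run with the strictly highest score on the positions $\{j:|j-i|>m\}$. Put $\tilde y_i=\bot$ in case of a tie.

The full scores of the runs are independent $\operatorname{Bin}(W,1/2)$ variables. With probability $1-O(m/\sqrt W)$, any two differ by more than $2m+1$. On this event the prompt lies in $X$ and $\tilde y=f(x)$. This gives property 1, and shows that conditioning on $X$ changes probabilities by $o(1)$.

For property 2, use the products $\sigma=\pi_{i-1}\cdots\pi_{i-m}$ and $\sigma'=\pi_{i+m-1}\cdots\pi_i$. Omit the first if $i\le m$ and the second if $i+m>W$, since no position on that side is then scored. With the rest of the prompt fixed, the run through token $a$ at position $i$ has outer score
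$$\psi(\sigma^{-1}a)+\psi'(\sigma'a)$$
for fixed functions $\psi,\psi'$. For $\rho\in\Gamma$, the map $(\sigma,\sigma')\mapsto(\rho\sigma,\sigma'\rho^{-1})$ preserves the uniform distribution and sends $\tilde y_i$ to $\rho\tilde y_i$. Since $\Gamma$ is transitive, property 2 holds with $\beta=1/V$.

### Part (iii)

Suppose the task is trainable with token drafts, and take the list in (5) with $\varepsilon'=1/8$. On a correct draft, each changed token costs $1$, so the editors change at most $\tau/4$ tokens on average. On a wrong draft, they change at least $3\tau/4$ tokens on average. Hence a $\mathsf{TC}^0$ circuit decides whether a given string equals $f(x)$.

Take a word over $A_5$, acting on the tokens $1,\dots,5$ and fixing the others. Pad it with an identity at each end, and use it as $\pi_1,\dots,\pi_{W-1}$. Set
$$c_1(1)=c_2(1)=c_{W-1}(1)=c_W(1)=1,\qquad c_1(6)=c_2(6)=c_3(6)=1,$$
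with all other scores zero.

If the product fixes $1$, the unique best run starts at $1$ and has score $4$. Otherwise, the unique best run is $66\cdots6$, with score $3$. Testing the string $66\cdots6$ therefore distinguishes the identity from a $5$-cycle. By Barrington's theorem, $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. ∎

## H Proof of Theorem 5.2

Identify $\mathcal V$ with $\mathbb Z_V$. The prompt is $\pi_1,\dots,\pi_{2m}\in\Gamma$. Put $s_0=0$ and $s_i=\pi_i(s_{i-1})$. The answer is the $2m\times V$ array
$$y_{i,k}=s_i+\mathbf 1[k=s_{2m}].$$

**The editor.** Let $t_0=0$. Let $t_i$ be the token filling more than half of row $i$ of the draft, or $\bot$ if there is none.

If $t_i=\pi_i(t_{i-1})$ for all $i$, then $t=s$, and the editor outputs $y$. Otherwise, let $i$ be the first failure. Then $\pi_i(t_{i-1})=s_i$, and the editor fills row $i$ with $s_i$.

Before this edit, at most $V/2$ entries of the row equal $s_i$, so at most $V/2+1$ are correct. Afterwards $V-1$ are correct. Since $V\ge6$, the gain is at least $\mathbf 1[r(z)\ne y]$ on every draft. The editor is in $\mathsf{TC}^0$, so the task is trainable with token drafts.

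**Masked decoders.** Apply Lemma G.1 with $\tilde y=y$.

- For $i\le m$, take the last $m$ permutations as the segment. Then $s_i$ is fixed and $s_{2m}$ is uniform, so $y_{i,k}$ takes each value with probability at most $1-1/V$.
- For $i>m$, take the first $m$ permutations. Then $s_i$ is uniform and $y_{i,k}\in\{s_i,s_i+1\}$, so each value has probability at most $2/V\le1-1/V$.

In both cases $y_{i,k}$ depends on the segment only through its product. The lemma applies with $\beta=1-1/V$. ∎
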